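\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{When do upper tail probabilities determine\\ small ball probabilities?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian random variable in a separable Banach space, and let $\varphi(\ep)=-\log\PP\{\|X\|\le\ep\}$. We ask whether two continuous norms of $X$ whose distributions agree above some level must have the same distribution. They must if $\int_0 d\ep/(\ep\sqrt{\varphi(\ep)})=\infty$. This condition is also necessary when $\varphi$ grows at most polynomially and satisfies a mild monotonicity assumption. The construction shows that $m$-times and $m'$-times integrated Brownian motions have identical upper tails under suitable equivalent norms on $L^2$. Such norms are exceptional: if $X$ has small ball exponent $\alpha\in(0,\infty)$, then for a Baire generic equivalent norm the tail function has H\"older exponent exactly $1+2/\alpha$ on every compact interval of $(0,\infty)$.
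\end{abstract}

\noindent\textit{Keywords and phrases}: Upper tail probability, small ball probability, integrated Brownian motion, quasi-analyticity, renorming

\noindent\textit{AMS subject classifications}: 60G15, 60B11, 46B03

\section{Introduction}

Let $X\ne0$ be a centered Gaussian random variable in a separable Banach space $(E,\|\cdot\|)$. For a continuous seminorm $N$ on $E$, write
\[
\varphi(\ep)=-\log\PP\{\|X\|\le\ep\},\qquad F_N(r)=\PP\{N(X)\le r\}.
\]
Our main example is the $m$-times integrated Brownian motion $X_m(t)=\frac1{m!}\int_0^t(t-s)^m\,dW(s)$. By Chen and Li \cite{CL}, in $C[0,1]$ and in $L^p[0,1]$, $1\le p<\infty$, it satisfies
\begin{equation}\label{chenli}
\varphi(\ep)\asymp\ep^{-2/(2m+1)},\qquad\ep\to0.
\end{equation}
While studying the upper tails of $X_m$, Gao and Yang \cite{GY} found that small balls control large ones. They showed that the condition
\begin{equation}\label{poly}
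\varphi(\ep)=O(\ep^{-\alpha}|\log\ep|^\beta)
\end{equation}
implies $\log\PP\{\|X\|>r\}\le-r^2/(2\sigma^2)+O(r^{\frac{\alpha}{\alpha+1}}(\log r)^{\frac{\beta}{\alpha+1}})$, where $\sigma^2=\sup_{\|f\|_*\le1}\EE f(X)^2$.

Does any information pass in the other direction? Tail asymptotics carry very little: by \cite{GY}, those of $\|X_m\|_{L^2}$ have the same form for every $m$. We therefore suppose that $\PP\{N(X)>r\}$ is known \emph{exactly} for all large $r$, and ask whether this determines the small ball probabilities. We have not found this question in the literature. The answer is an integral test.

Call $\varphi$ \emph{regular} if $\varphi(\ep)=O(\ep^{-\alpha})$ for some $\alpha>0$, and if near zero $\varphi(\ep)/|\log\ep|^2$ lies between two positive multiples of a monotone function. For $\eta>0$, put
\begin{equation}\label{target}
G_\eta(r)=(1-e^{-r^2/2})^2-4\eta\,r^{-6}e^{-5r^2/8}(1-e^{-r^2/16})^4 .
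\end{equation}

\begin{theorem}\label{th:test}
(I). Suppose that
\begin{equation}\label{test}
\int_0^1\frac{d\ep}{\ep\sqrt{\varphi(\ep)}}=\infty .
\end{equation}
If $N,N'$ are continuous seminorms on $E$ and $F_N(r)=F_{N'}(r)$ for all large $r$, then $F_N=F_{N'}$.

(II). Suppose that $\varphi$ is regular and that the integral in (\ref{test}) is finite. For every sufficiently small $\eta>0$, there are continuous norms $N,N'$ on $E$ such that
\[
F_N(r)=F_{N'}(r)=G_\eta(r)\quad\text{for all }r\ge1,\qquad\text{but}\qquad
\lim_{\ep\to0}\frac{F_{N'}(\ep)}{F_N(\ep)}=\infty .
\]
If $E$ is a Hilbert space, both norms can be taken equivalent to $\|\cdot\|$.
\end{theorem}

For instance, if $\varphi(\ep)\asymp|\log\ep|^2(\log|\log\ep|)^\gamma$, then uniqueness holds exactly when $\gamma\le2$. Part (I) also compares two different Gaussian variables: apply it to the independent pair, whose small ball function under the maximum norm is the sum of the two. In (II), the function $G_\eta$ does not depend on $X$. Hence the upper tail can conceal even the number of integrations.

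\begin{corollary}\label{cor:ibm}
For any integers $m,m'\ge0$, there are norms $N,N'$ on $L^2[0,1]$, equivalent to the usual one, such that
\[
\PP\{N(X_m)>r\}=\PP\{N'(X_{m'})>r\}\qquad\text{for all }r\ge1 .
\]
The two small ball functions are of orders $\ep^{-2/(2m+1)}$ and $\ep^{-2/(2m'+1)}$.
\end{corollary}

\begin{proof}
By (\ref{chenli}), Theorem \ref{th:test}(II) applies to both processes with a common $\eta$. An equivalent norm does not change (\ref{chenli}).
\end{proof}

Our second theorem shows that for most norms the small ball exponent can nevertheless be read from the upper tail, namely from its smoothness. In fact, the hypothesis (\ref{poly}) of Gao and Yang is equivalent to a property of upper tails. Let $\mathcal N$ be the set of equivalent norms on $E$, with the metric $\sup_{\|x\|\le1}|N(x)-N'(x)|$. It is open in the complete space of continuous seminorms, so it is a Baire space. Let $\Delta_\tau^k$ be the $k$th forward difference with step $\tau$. From now on, \emph{interval} means a compact subinterval of $(0,\infty)$ of positive length.

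\begin{theorem}\label{th:converse}
Let $\alpha>0$ and $\beta\in\RR$, and let $k>1+2/\alpha$ be an integer. The following are equivalent.

(a). Condition (\ref{poly}) holds.

(b). For every continuous seminorm $N$ and every interval $I$,
\begin{equation}\label{smooth}
\sup_{r\in I}|\Delta_\tau^kF_N(r)|=O\big(\tau^{1+2/\alpha}|\log\tau|^{\beta/\alpha}\big),\qquad\tau\to0^+ .
\end{equation}

(c). The set of $N\in\mathcal N$ satisfying (\ref{smooth}) on at least one interval is not meager.
\end{theorem}

\begin{corollary}\label{cor:generic}
Suppose that $\alpha_*=\limsup_{\ep\to0}\log\varphi(\ep)/|\log\ep|$ lies in $(0,\infty)$. For all $N$ in a residual subset of $\mathcal N$ and all intervals $I$,
\[
\sup\{\kappa:F_N\in C^\kappa(I)\}=1+2/\alpha_* .
\]
For $X_m$ in $C[0,1]$ or $L^p[0,1]$, $1\le p<\infty$, this exponent is $2m+2$.
\end{corollary}

\begin{proof}
Take $\beta=0$ and use the description of H\"older classes by finite differences. The implication (a)$\Rightarrow$(b), for $\alpha>\alpha_*$, gives the lower bound. For each rational $\alpha\in(0,\alpha_*)$ condition (a) fails, so the set in (c) is meager. This gives the upper bound.
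\end{proof}

The closest earlier results concern the density of a Gaussian supremum, whose general study goes back to Tsirelson \cite{Ts}. Rhee \cite{Rh} used renormings to produce unbounded densities. Aza\"{\i}s and Wschebor \cite{AW1} proved that the maximum of a nondegenerate one-parameter process with $C^{2k}$ paths has a $C^k$ distribution function, and they treated the first derivative for fields in \cite{AW2}. Their processes need not be centered, whereas centering is essential here. Other descriptions of $\varphi$ are geometric: Kuelbs and Li \cite{KL} related it to metric entropy, and Mourtada \cite{Mo} recently characterized it by entropy together with local Gaussian widths. Both quantities appear in our proof of (c)$\Rightarrow$(a).

The proofs rest on the fact that an $n$-dimensional Gaussian measure detects a dilation by $1+\tau$ only when $\tau$ is at least of order $n^{-1/2}$. For Theorem \ref{th:test}(I), this gives decay of a Mellin transform, and (\ref{test}) becomes the classical logarithmic integral condition for quasi-analyticity. For (II), we find convex bodies whose Gaussian measures depend linearly on a functional parameter, and solve the resulting equation in a Beurling algebra. For Theorem \ref{th:converse}, we split a dilation into nonlinear partial dilations, one for each scale. Studying a functional along a family of nonsingular transformations is the idea of the stratification method \cite{DLS}.

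\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line and may depend on $X$. We write $\Phi(x)=\varphi(e^{-x})$, so that (\ref{test}) reads $\int^\infty\Phi(x)^{-1/2}dx=\infty$. For Anderson's inequality and the Gaussian concentration and Poincar\'e inequalities, see \cite{Bo}. If $\rho^2$ is chi-square with $n$ degrees of freedom and $p\ge0$, the product formula for the gamma function gives
\begin{equation}\label{gamma}
\frac{|\EE\rho^{p+it}|}{\EE\rho^p}=\prod_{l\ge0}\Big(1+\frac{t^2}{(n+p+2l)^2}\Big)^{-1/2},\qquad t\in\RR .
\end{equation}

\subsection{Proof of Theorem \ref{th:test}(I)}

Both parts of the theorem use the following version of the usual maximal volume argument.

\begin{lemma}\label{lem:volume}
For each $\delta>0$ there is a subspace $U\subset E^*$ of finite dimension $n$ with the following properties. Let $S=\EE(X\mid f(X),f\in U)$. Then for all $\ep>0$ and $f\in U$,
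\[
n\log\frac\delta\ep\le\varphi(\ep),\qquad
\EE\|X-S\|\le\ep+\delta\sqrt{2\varphi(\ep)},\qquad
\|f\|_*\le\frac n\delta\big(\EE f(X)^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $D_0=1$, and let $D_n^2$ be the maximal determinant of the covariance matrix of $(f_1(X),\dots,f_n(X))$ over $\|f_i\|_*\le1$. The maximum is attained by weak$^*$ sequential compactness. Bounding the density of this vector by its value at zero gives $D_n\le\ep^ne^{\varphi(\ep)}$. Hence some $n\ge0$ maximizes $D_n\delta^{-n}$. Let $U$ be spanned by extremal $f_1,\dots,f_n$ for this $n$. The inequality $D_n\ge\delta^n$ gives the first assertion.

Put $R=X-S$. Since $D_{n+1}\le\delta D_n$, we have $\EE f(R)^2\le\delta^2$ whenever $\|f\|_*\le1$. By Anderson's inequality and concentration,
\[
e^{-\varphi(\ep)}\le\PP\{\|R\|\le\ep\}\le\exp\{-(\EE\|R\|-\ep)_+^2/(2\delta^2)\},
\]
which is the second assertion.

If $n\ge1$, then $D_n\ge\delta D_{n-1}$, so each $f_i(X)$ is at $L^2$ distance at least $\delta$ from the span of the others. Thus $f=\sum a_if_i$ satisfies $(\EE f(X)^2)^{1/2}\ge\delta\max|a_i|\ge\delta\|f\|_*/n$.
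\end{proof}

Set $M_N(t)=\EE N(X)^{1+it}$ and $t_*(x)=\max\{x,\sqrt{\Phi(2x)}\}$. We claim that
\begin{equation}\label{decay}
|M_N(t)|\le Ct^2e^{-x/64}\qquad\text{if }x\ge1\text{ and }t\ge t_*(x).
\end{equation}
Apply Lemma \ref{lem:volume} with $\delta=e^{-x}$ and $\ep=e^{-2x}$. Then $n\le\nu:=t^2/x$ and $\EE\|X-S\|\le3te^{-x}$. The function $y^{1+it}$ is $2t$-Lipschitz on $[0,\infty)$, so replacing $X$ by $S$ changes $M_N(t)$ by at most $Ct^2e^{-x}$. This settles the case $n=0$.

For $n\ge1$, polar coordinates give $N(S)=\rho V$, with $\rho$ as in (\ref{gamma}) and $V\ge0$ independent of $\rho$. Keep only the factors with $l\le\nu$ in (\ref{gamma}). Since $\nu\ge t\ge1$,
\[
|\EE N(S)^{1+it}|\le\EE N(S)\Big(1+\frac{t^2}{16\nu^2}\Big)^{-\nu/2}\le\EE N(X)\,e^{-x/64}.
\]
This proves (\ref{decay}).

For $t\ge t_*(1)$, let $x(t)=\sup\{x:t_*(x)\le t\}$. By Fubini's theorem,
\[
\int_{t_*(1)}^\infty\frac{x(t)-1}{t^2}\,dt=\int_1^\infty\frac{dx}{t_*(x)}=\infty .
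\]
Indeed, by Cauchy condensation, (\ref{test}) says that $\sum_j2^j\Phi(2^{j+1})^{-1/2}$ diverges, and this remains true when the terms are truncated at $1$. By (\ref{decay}), the bounded function $D=M_N-M_{N'}$ therefore satisfies
\[
\int_\RR\frac{\log|D(t)|}{1+t^2}\,dt=-\infty .
\]
If $F_N=F_{N'}$ on $[r_0,\infty)$, then
\[
r_0^{-it}D(t)=\int_{(0,r_0]}(r/r_0)^{it}\,r\,d(F_N-F_{N'})(r)
\]
extends to a bounded holomorphic function in the lower half-plane, continuous up to the boundary. Such a function has a finite logarithmic integral unless it vanishes identically \cite{Ko}. So $D=0$, and $F_N=F_{N'}$ by uniqueness of Fourier transforms.\qed

\subsection{Proof of Theorem \ref{th:test}(II)}

By regularity and convergence of the integral, we can choose a continuous function $\Lambda$ on $[0,\infty)$ such that $\Lambda(x)/x$ is nondecreasing and tends to infinity, and
\[
x\le\Lambda(x)\le x+x^2,\qquad\int_1^\infty\frac{dx}{\Lambda(x)}<\infty,\qquad
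\Lambda(x)^2\le\Phi(x)\ \text{ for large }x .
\]

\medskip\noindent\textit{Step 1. Reduction to a Hilbert space.}
Let $\varphi(\ep)=O(\ep^{-\alpha})$, and let $x$ be large. Apply Lemma \ref{lem:volume} with $\delta=e^{-(2+\alpha)x}$. The choices $\ep=\delta/e$ and $\ep=e^{-2x}$ give $n\le e^{Cx}$ and $\EE\|X-S\|\le e^{-x}/4$. Also, $S=\sum_{i\le n}\xi_iv_i$ with independent standard normal $\xi_i$ and $\|v_i\|\le\sigma$. By independence,
\[
e^{-\Phi(x)}\ge\tfrac12\PP\{\|S\|\le e^{-x}/2\}\ge\tfrac12e^{-Cnx}.
\]
Taking $x=2^j$, we get subspaces $U_j\subset E^*$ of dimensions $d_j$ such that
\[
c2^{-j}\Lambda(2^j)^2\le d_j\le e^{C2^j},\qquad
\|f\|_*\le e^{C2^j}(\EE f(X)^2)^{1/2}\quad(f\in U_j).
\]
If $E$ is a Hilbert space, the min-max principle shows that the covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $X$ satisfy $\lambda_{d_j}\ge e^{-C2^j}$.

In general, choose bases $(f_{j,i})_i$ of $U_j$ with $(f_{j,i}(X))_i$ orthonormal in $L^2$. For large $A$, the functionals $e^{-A2^j}f_{j,i}$ are the coordinates of a bounded operator $E\to\ell^2$. Adding a separating sequence of functionals with square summable norms makes it injective. The image of $X$ again satisfies $\lambda_{d_j}\ge e^{-C2^j}$, and equivalent norms on $\ell^2$ pull back to continuous norms on $E$.

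We may thus assume that $E$ is a Hilbert space and $X=\sum\sqrt{\lambda_i}\,\xi_ie_i$, with $(e_i)$ orthonormal. Put $t_j=\Lambda(2^j)$ and $n_j=2^j\lfloor c4^{-j}t_j^2\rfloor$, with $c$ so small that $2n_j\le d_j$. For $j\ge j_0$, say,
\begin{equation}\label{blocks}
4\le t_j\le n_j,\qquad t_j^2\le C2^jn_j,\qquad\lambda_{2n_j}\ge e^{-C2^j}.
\end{equation}
Nothing else about $X$ will be used.

Write a point of $E$ as $(x,y)$. Here $x\in\RR^4$ consists of its coordinates along $\sqrt{\lambda_i}e_i$, $i\le4$, and $y$ is its projection on the orthogonal complement of these vectors. Then $X=(\xi,Y)$, where $\xi$ is standard normal in $\RR^4$ and independent of $Y$. Let $T=\EE\|Y\|^2$.

\medskip\noindent\textit{Step 2. Functions of complex degree.}
For $t\in\RR$, let $j$ be the least index $j\ge j_0$ with $|t|\le t_j$, and define
\[
z_j(y)^2=\frac1{n_j}\sum_{n_j<i\le2n_j}\frac{\langle y,e_i\rangle^2}{\lambda_i},\qquad
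h_t(y)=\frac{z_j(y)^{2-it}}{\EE z_j(Y)^{2-it}} .
\]
Then $h_t$ is even, $\EE h_t(Y)=1$, and $h_t(y/r)=r^{-2+it}h_t(y)$ for $r>0$. Both $h_t$ and its gradient vanish at zero.

By (\ref{gamma}), the denominator has modulus at least $e^{-t^2/(4n_j)}$. On a Euclidean space, the gradient of $|\cdot|^{2-it}$ is $(2+|t|)^2$-Lipschitz. So (\ref{blocks}) gives $\operatorname{Lip}(\nabla h_t)\le e^{C2^j}$. Since $|t|>t_{j-1}$ when $j>j_0$, there is a constant $K$ such that
\begin{equation}\label{lip}
\operatorname{Lip}(\nabla h_t)\le Ce^{\omega(t)},\qquad\omega(t):=K\Lambda^{-1}(|t|).
\end{equation}
The weight $\omega$ is subadditive because $\Lambda(x)/x$ is nondecreasing.

We shall cut these functions off outside a ball of large radius $L$. The errors are
\[
q_t(s)=\EE[h_t(Y);\|Y\|>Le^s].
\]
Define $q(s)$ and $\tilde q(s)$ in the same way, with $1$ and $\|Y\|^2/T$ in place of $h_t(Y)$. Let $\Sigma=\{s\in\mathbb C:\re s>-1,\ |\im s|<1/4\}$.

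\begin{lemma}\label{lem:error}
For large $L$, the functions $q_t,q,\tilde q$ extend holomorphically to $\Sigma$. Their moduli are at most $C\exp\{-cL^2e^{2\re s}\}$, with $c,C$ independent of $t$ and $L$.
\end{lemma}

\begin{proof}
Write $(\xi_i)_{n_j<i\le2n_j}=\rho\vartheta$ in polar coordinates. This block contributes $\lambda(\vartheta)\rho^2$ to $\|Y\|^2$, where $\lambda_{2n_j}\le\lambda(\vartheta)\le\lambda_{n_j}$. Integrating over $\rho$ first,
\[
M(u):=\EE\big[h_t(Y)e^{u\|Y\|^2}\big]=\EE\big[(1-2u\lambda(\vartheta))^{-(n_j+2-it)/2}\big]\prod_l(1-2u\lambda_l)^{-1/2},
\]
where the product is over $l>4$ outside the block. The right side is holomorphic off $[1/(2\lambda_1),\infty)$.

Put $u_0=1/(4\lambda_1)$ and $\mathcal D=\{u_0+ae^{i\theta}:a\ge0,\ \pi/4\le|\theta|\le\pi/2\}$. For $u\in\mathcal D$ and $0\le\lambda\le\lambda_1$, we have $|1-2u\lambda|\ge\max\{1/3,\,1-2\lambda\re u\}$. Consequently
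\[
|\log(1-2u\lambda)|\le C\lambda|u|,\qquad-\log|1-2u\lambda|\le C\lambda\re u .
\]
Since $|t|\le n_j$ and $n_j\lambda_{n_j}\le\sum\lambda_l$, we obtain two bounds on $\mathcal D$:
\[
|M(u)|\le Ce^{C|u|},\qquad|M(u)|\le C_t|u|^{-1}e^{C\re u}.
\]
Only $C_t$ depends on $t$; the term $C_t|u|^{-1}$ bounds the block factor. Laplace inversion gives
\[
\EE[h_t(Y);\|Y\|^2>v]=\frac1{2\pi i}\int_{\re u=u_0}e^{-uv}M(u)\,\frac{du}u .
\]
For $v>C$, the second bound allows us to move the contour to the rays $\theta=\pm\pi/4$. On these rays, $\re(uv)\ge|u||v|/4$ whenever $|\arg v|<1/2$. By the first bound, for large $|v|$ the new integral is holomorphic in this sector and at most $Ce^{-c|v|}$, uniformly in $t$. Now take $v=L^2e^{2s}$.

For $q$ and $\tilde q$, replace $M$ by $\prod_{l>4}(1-2u\lambda_l)^{-1/2}$ and by its derivative divided by $T$. Both satisfy the same two bounds.
\end{proof}

\noindent\textit{Step 3. A linear equation on a half-line.}
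Let $\mathcal A$ be the Banach space of functions $b(s)=\int a(t)e^{its}dt$ with norm $\|b\|_{\mathcal A}=\int|a(t)|e^{\omega(t)}dt$.

\begin{lemma}\label{lem:cutoff}
There is a smooth $\chi$, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[0,\infty)$, with the following property. If $f$ is holomorphic on $\Sigma$ and $|f(s)|\le e^{-\re s}$, then $\|\chi f\|_{\mathcal A}\le C$.
\end{lemma}

\begin{proof}
Since $\sum1/\Lambda(k)<\infty$, there is a nondecreasing sequence $a_k=o(\Lambda(k))$ with $\sum1/a_k<\infty$. In particular, $k=O(a_k)$. The infinite convolution construction \cite[Theorem 1.3.5]{Ho} gives a function $\chi$ with the stated values and $|\chi^{(k)}|\le(Ca_k)^k$ for $k\ge1$. By Cauchy's estimates and Leibniz's rule, $\|(\chi f)^{(k)}\|_{L^1}\le(Ca_k)^k$.

The Fourier transform of $\chi f$ is thus bounded by $C$, and also by $(Ca_k/|t|)^k$ for each $k\ge1$. With $k=\lfloor\Lambda^{-1}(|t|)\rfloor$, it is at most $C\exp\{-(K+1)\Lambda^{-1}(|t|)\}$. This suffices, because $\Lambda^{-1}(|t|)\ge\sqrt{|t|}-1$.
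\end{proof}

\begin{lemma}\label{lem:solve}
Let $L$ be large. Let $f$ be holomorphic on $\Sigma$ and real on $[0,\infty)$, with $|f(s)|\le\delta e^{-\re s}$. There is a real even function $W$ with $W(0)=0$, $\nabla W(0)=0$ and $\operatorname{Lip}(\nabla W)\le C\delta$, such that
\[
\EE[W(Y/r);\|Y\|\le Lr]=r^{-2}f(\log r)\qquad\text{for all }r\ge1 .
\]
The constant $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
For $b(s)=\int a(t)e^{its}dt$, put $\mathcal Rb(s)=\int a(t)e^{its}\chi(s)q_t(s)\,dt$. Subadditivity of $\omega$ and Lemmas \ref{lem:error} and \ref{lem:cutoff} give
\[
\|\mathcal Rb\|_{\mathcal A}\le\|b\|_{\mathcal A}\sup_t\|\chi q_t\|_{\mathcal A}\le\tfrac12\|b\|_{\mathcal A}
\]
for large $L$. Hence $b-\mathcal Rb=\chi f$ has a solution with $\|b\|_{\mathcal A}\le C\delta$. With the corresponding $a$, set $W=\re\int a(t)h_t\,dt$. The bound on $\nabla W$ follows from (\ref{lip}). For $s=\log r\ge0$,
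\[
r^2\,\EE[W(Y/r);\|Y\|\le Lr]=\re\int a(t)e^{its}(1-q_t(s))\,dt=\re(b-\mathcal Rb)(s)=f(s).\qedhere
\]
\end{proof}

\noindent\textit{Step 4. The norms.}
Let $g$ be the fourfold convolution of the indicator of $[5/16,7/16]$. It is a nonnegative $C^2$ function supported in $[5/4,7/4]$, and therefore $|g'|\le C\sqrt g$. Put
\[
G_0(r)=(1-e^{-r^2/2})^2,\qquad
\Gamma(r)=\frac{r^4}4\int g(w)e^{-r^2w/2}dw=4r^{-4}e^{-5r^2/8}(1-e^{-r^2/16})^4,
\]
so that $G_\eta=G_0-\eta r^{-2}\Gamma$. Let $L$ be either $\eta^{-1/4}$ or $2\eta^{-1/4}$, and define
\[
f(s)=\tilde q(s)-\frac{r^2G_0(r)}{\eta\,\Gamma(r)}\,q(s),\qquad r=e^s .
\]
On $\Sigma$ we have $\re r^2\ge c$, so $r^2G_0/\Gamma$ is holomorphic and $O(e^{|r|^2})$. By Lemma \ref{lem:error}, $|f(s)|\le C\eta^{-1}e^{-cL^2}e^{-\re s}$ for small $\eta$, and $\eta^{-1}e^{-cL^2}\to0$ as $\eta\to0$. Lemma \ref{lem:solve} thus provides $W$ with $\operatorname{Lip}(\nabla W)\le1/T$. Set
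\begin{gather*}
V(y)=\eta\big(\|y\|^2/T+W(y)\big),\qquad P(x,y)=|x|^2+x_3^2+x_4^2+g(|x|^2)V(y),\\
A_L=\{(x,y):\|y\|\le L,\ P(x,y)\le2\}.
\end{gather*}

For $\|y\|\le L$, we have $0\le V\le C\eta L^2$ and $\|\nabla V\|\le C\eta L$. Along a segment in this region with direction $(\dot x,\dot y)$, the function $P$ has a Lipschitz derivative. Its second derivative is almost everywhere at least
\[
(2-C\eta L^2)|\dot x|^2-C\eta L\sqrt g\,|\dot x|\,\|\dot y\|+(\eta/T)\,g\,\|\dot y\|^2 .
\]
This is nonnegative for small $\eta$, since $\eta L^2\to0$. Hence $A_L$ is closed, convex and symmetric. Moreover,
\begin{equation}\label{sandwich}
\{|x|\le1,\ \|y\|\le L\}\subset A_L\subset\{|x|\le\sqrt2,\ \|y\|\le L\},
\end{equation}
so $A_L$ is the unit ball of an equivalent norm $N_L$.

The pair $(w,v)=r^{-2}(|\xi|^2,\xi_3^2+\xi_4^2)$ has density $\frac{r^4}4e^{-r^2w/2}$ on $\{0<v<w\}$, and $\PP\{w+v\le2\}=G_0(r)$. Given $Y$ with $\|Y\|\le Lr$, the event $X\in rA_L$ is $v\le2-w-g(w)V(Y/r)$. For $w$ in the support of $g$, this threshold lies in $[0,w]$ when $\eta$ is small. As the density does not depend on $v$, the conditional probability is exactly $G_0(r)-\Gamma(r)V(Y/r)$. For $r=e^s\ge1$ it follows that
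\[
F_{N_L}(r)=G_0(r)(1-q(s))-\eta r^{-2}\Gamma(r)\big(1-\tilde q(s)+f(s)\big)=G_\eta(r).
\]

Take $N=N_L$ and $N'=N_{2L}$, with $L=\eta^{-1/4}$. By (\ref{sandwich}), for $\ep\le1$,
\[
\frac{F_{N'}(\ep)}{F_N(\ep)}\ge c\,\frac{\PP\{\|Y\|\le2L\ep\}}{\PP\{\|Y\|\le L\ep\}}
\ge c\,\frac{\PP\{\|Y_d\|\le\sqrt3L\ep\}}{\PP\{\|Y_d\|\le L\ep\}},
\]
where $Y_d$ consists of the first $d$ terms of $Y$. The last step uses that $Y-Y_d$ is independent of $Y_d$ and orthogonal to it. As $\ep\to0$, the right side tends to $c3^{d/2}$, and $d$ is arbitrary.\qed

\subsection{Proof of Theorem \ref{th:converse}: (a) implies (b)}

Write $\Omega(\tau)=\tau^{1+2/\alpha}|\log\tau|^{\beta/\alpha}$. We may assume $N\le\|\cdot\|$. We first work with the partial sums of the expansion of $X$ in an orthonormal basis of its Cameron--Martin space. By Anderson's inequality, their small ball functions are at most $\varphi$. So let $X$ have the standard Gaussian law $\gamma$ on $\RR^n$, with Euclidean norm $|\cdot|$. No constant will depend on $n$.

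Let $\pi_\ep$ be the Euclidean nearest point projection on $\{\|x\|\le\ep\}$. Put $H_\ep(x)=x-\pi_\ep(x)$ and $d_\ep=|H_\ep|$. Talagrand's inequality \cite{Ta} states that $W_2(\mu,\gamma)^2\le2\Ent(\mu|\gamma)$, where $W_2$ is the Wasserstein distance and $\Ent$ is relative entropy. Applied to $\gamma$ conditioned on the ball, it gives
\begin{equation}\label{transport}
\EE d_\ep(X)^2\le2\varphi(\ep).
\end{equation}

\begin{lemma}\label{lem:dilate}
For $s\ge0$ and $a\in\RR^n$, the law $\mu$ of $X+s(H_\ep(X)+a)$ satisfies
\[
\Ent(\mu|\gamma)\le s^2\big(|a|^2/2+3\varphi(\ep/2)\big).
\]
\end{lemma}

\begin{proof}
The map $H=H_\ep$ is odd and $1$-Lipschitz, and it is the gradient of the convex function $d_\ep^2/2$. So $x+sH(x)$ is a bi-Lipschitz bijection, and $0\le DH\le I$ almost everywhere. We use a change of variables, the identity $\EE\langle X,H\rangle=\EE\operatorname{tr}DH$, and the inequality $s\lambda-\log(1+s\lambda)\le s^2\lambda/2$ for $\lambda\in[0,1]$:
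\begin{align*}
\Ent(\mu|\gamma)&=\EE\Big[s\langle X,H\rangle+\frac{s^2}2|H+a|^2-\log\det(I+sDH)\Big]\\
&\le\frac{s^2}2\big(|a|^2+\EE d_\ep(X)^2+\EE\langle X,H\rangle\big).
\end{align*}
Let $z=\pi_{\ep/2}(x)$. Since $\|2z\|\le\ep$, we have $\langle2z,H\rangle\le\langle\pi_\ep(x),H\rangle\le\langle x,H\rangle$. Therefore $\langle x,H\rangle\le2\langle x-z,H\rangle\le2d_{\ep/2}(x)^2$. Now apply (\ref{transport}).
\end{proof}

\begin{lemma}\label{lem:shell}
Uniformly for $r$ in an interval, $x\in\RR^n$ and $\delta>0$,
\[
\PP\{|N(x+X)-r|\le\delta\}\le C\delta\,(1+d_{r/8}(x)).
\]
\end{lemma}

\begin{proof}
We may assume $\delta\le r/4$. With $\ep=r/8$, $s=5\delta/r$ and $Z=x+X$, put
\[
Z'=Z+s\big(H_\ep(X)+H_\ep(x)\big)=(1+s)Z-s\big(\pi_\ep(X)+\pi_\ep(x)\big).
\]
If $N(Z)\ge r-\delta$, then $N(Z')\ge(1+s)(r-\delta)-sr/4>r+\delta$. The probability in question is thus at most $\PP\{N(Z')>r+\delta\}-\PP\{N(Z)>r+\delta\}$. Lemma \ref{lem:dilate} and Pinsker's inequality finish the proof.
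\end{proof}

The case $x=0$ shows that, for the original $X$, the function $F_N$ is continuous on $(0,\infty)$ and is the pointwise limit there of its finite-dimensional versions. This does not use (a).

Consider $u(t)=\PP\{N(\sqrt tX)>1\}=1-F_N(t^{-1/2})$, for $t$ in an interval. Put $r^2=(k+1)/t$ and $(1+s)^2=1+\tau r^2$. For small $\tau$ we have $0<s\le1$ and $s\asymp\tau$. Let $\gamma_s$ be the law of $(1+s)X$. Variances add under convolution, so
\begin{equation}\label{convolution}
\Delta_\tau^ku(t)=\int f\,d(\gamma_s-\gamma)^{*k},\qquad f(x)=\PP\{N(x+X)>r\}.
\end{equation}

For $j\ge0$, let $\ep_j=2^{-j}r/(24k)$, and let $\mu_j$ be the law of
\[
Y_j=X+sH_{\ep_j}(X)=(1+s)X-s\pi_{\ep_j}(X).
\]
Put $Y_{-1}=X$, $\mu_{-1}=\gamma$ and $\nu_j=\mu_j-\mu_{j-1}$. Then $\nu_0+\dots+\nu_J\to\gamma_s-\gamma$ weakly. We bound $\nu_j$ in two ways, using the weight $w=1+d_{3\ep_0}$.

First, $\|Y_j-(1+s)H_{\ep_0}(X)\|\le3\ep_0$ for $j\ge0$. Hence $w(Y_j)\le1+2d_{\ep_0}(X)$, and $\int w^2d\mu_j\le C$ for all $j\ge-1$. The squared Hellinger distance is at most the relative entropy, so the Cauchy--Schwarz inequality gives
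\[
\int w\,d|\mu_j-\gamma|\le\Big(2\Ent(\mu_j|\gamma)\int w^2\,d(\mu_j+\gamma)\Big)^{1/2}.
\]
Together with Lemma \ref{lem:dilate}, this yields
\begin{equation}\label{first}
\int w\,d|\nu_j|\le Cb_j,\qquad b_j:=\min\{1,s\sqrt{\varphi(\ep_j/2)}\}.
\end{equation}

Second, $\|Y_j-Y_{j-1}\|\le3s\ep_j$ for $j\ge1$, and $1+d_{r/8}(x_1+\dots+x_k)\le\prod_iw(x_i)$. By Lemma \ref{lem:shell},
\begin{equation}\label{second}
\Big|\int f(x_1+\dots+x_k)\,\nu_j(dx_k)\Big|\le Cs\ep_j\prod_{i<k}w(x_i),\qquad j\ge1 .
\end{equation}

Expand (\ref{convolution}) into the terms $\nu_{j_1}*\dots*\nu_{j_k}$. Use (\ref{second}) for a factor with the largest index and (\ref{first}) for the others. If all indices are zero, use only (\ref{first}). We obtain
\begin{equation}\label{sum}
|\Delta_\tau^ku(t)|\le Cs^k+Cs\sum_{j\ge1}\ep_j(b_0+\dots+b_j)^{k-1},
\end{equation}
and this inequality passes to the original $X$.

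Now assume (a). Choose $J$ with $\ep_J\asymp\Omega(s)/s$, so that $s^2\ep_J^{-\alpha}|\log\ep_J|^\beta\asymp1$. Fix $\alpha'<\alpha$ with $(k-1)\alpha'/2>1$. Then $b_0+\dots+b_j$ is at most $C2^{-(J-j)\alpha'/2}$ for $j\le J$, and at most $C+j-J$ for $j>J$. The series in (\ref{sum}) is therefore $O(\ep_J)$, and $|\Delta_\tau^ku|\le C\Omega(\tau)$ on every interval.

It remains to change the variable. Recall that the $k$th modulus of smoothness is equivalent to the corresponding $K$-functional \cite[Chapter 6, Theorem 2.4]{DL}. So on any interval we can write $u=u_1+u_2$, with $|u_1|\le C\Omega(\tau)$ and $|u_2^{(k)}|\le C\tau^{-k}\Omega(\tau)$. Since $u_2$ is bounded and $\tau^{-k}\Omega(\tau)\to\infty$, the lower derivatives of $u_2$ obey the same bound. These bounds survive the substitution $t=r^{-2}$, and they imply (\ref{smooth}).\qed

\subsection{Proof of Theorem \ref{th:converse}: the remaining implications}

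Baire's theorem gives (b)$\Rightarrow$(c). Assume (c). For an interval $I$ with rational endpoints and an integer $L\ge2$, consider the set of $N\in\mathcal N$ such that
\begin{equation}\label{closed}
|\Delta_\tau^kF_N(r)|\le L\,\Omega(\tau)\qquad(r\in I,\ 0<\tau\le1/L).
\end{equation}
These sets are closed, because every $F_N$ is continuous on $(0,\infty)$. One of them therefore has an interior point $N_0$. Fix $b>0$ such that (\ref{closed}) holds for every norm $N$ with $N_0\le N\le N_0+b\|\cdot\|$.

Let $(\mathcal H,|\cdot|)$ be the Cameron--Martin space of $X$, and for $\theta>0$ define
\[
M_\theta(x)=\inf_{h\in\mathcal H}\big(\|x-h\|+\theta|h|\big),\qquad\ell(\theta)=\EE M_\theta(X).
\]
By duality, $\ell(\theta)$ is a local Gaussian width in the sense of \cite{Mo}. The seminorm $M_\theta$ is at most $\|\cdot\|$ and is $\theta$-Lipschitz along $\mathcal H$. By the Poincar\'e inequality, $D=|M_\theta(X)-\ell(\theta)|$ satisfies $\EE D\le\theta$. Also, $\ell(\theta)\to0$ as $\theta\to0$, since $X$ lies in the closure of $\mathcal H$. We claim that for small $\theta$,
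\begin{equation}\label{width}
\ell(\theta)\le\bar\ell(\theta):=C\theta^{\frac2{\alpha+2}}|\log\theta|^{\frac\beta{\alpha+2}} .
\end{equation}

The idea is that $M_\theta(X)$ is nearly constant, and so can be used to put a corner into the distribution function. Choose an interval $J$ in the interior of $I$, and an interval $J'$ in the interior of $J$. Put $Z=N_0(X)$, $r_1=\max J$ and $p=\PP\{Z\in J'\}$. Then $p>0$, since the support of $X$ is a nonzero linear subspace. Write $\ell=\ell(\theta)$. For $r\in J$, let $a=b\ell/r$, which is at most $1/2$ for small $\theta$. The norm
\[
N_r=\max\{N_0,\ (1-a)N_0+bM_\theta\}
\]
satisfies (\ref{closed}), and
\[
Q_r(v):=F_{N_0}(v)-F_{N_r}(v)=\PP\Big\{0\le v-Z<\frac{bM_\theta(X)-av}{1-a}\Big\}.
\]

For $v\ge r$, the fraction is at most $2bD$. By Fubini's theorem,
\[
\int_JQ_r(r+i\tau)\,dr\le2b\theta,\qquad i=0,\dots,k-1 .
\]
For $v=r-\tau$, its numerator is at least $b\ell\tau/r_1-bD$, and this quantity is at most $\tau$. Hence, for $\tau$ below some $\tau_0>0$ independent of $\theta$,
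\[
\int_JQ_r(r-\tau)\,dr\ge\EE\big[(b\ell\tau/r_1-bD)_+;Z\in J'\big]\ge pb\ell\tau/r_1-b\theta .
\]
We also take $\tau_0\le1/L$ and so small that $J-\tau\subset I$ for $\tau\le\tau_0$. Choose $\tau=(2^{k+1}+2)r_1\theta/(p\ell)$. If $\tau>\tau_0$, then $\ell\le C\theta$ and (\ref{width}) holds. Otherwise, the last two displays and (\ref{closed}) give
\[
b\theta\le\int_J|(\Delta_\tau^kQ_r)(r-\tau)|\,dr\le2L|J|\,\Omega(\tau).
\]
Thus $\tau\ge c\,\theta^{\alpha/(\alpha+2)}|\log\theta|^{-\beta/(\alpha+2)}$, which is (\ref{width}).

Finally we pass from (\ref{width}) to small balls. Let $\mathcal K$ and $B$ be the unit balls of $\mathcal H$ and $E$. The covering inequality of Kuelbs and Li \cite{KL} says that, for a continuous seminorm $M$ and $\ep,\lambda>0$, the set $\mathcal K$ is covered by at most $e^{\lambda^2/2}/\PP\{M(X)\le\ep\}$ closed $M$-balls of radius $2\ep/\lambda$. Take $M=M_\theta$, $\ep=2\ell(\theta)$ and $\lambda=16\ell(\theta)/\theta$. Then $\mathcal K$ is covered by at most $2\exp\{128\ell(\theta)^2/\theta^2\}$ translates of $\theta B+\frac12\mathcal K$.

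Apply this successively to $2^{-j}\mathcal K$, with $\theta_j=(3/2)^j\theta$ in place of $\theta$. Stop when $\theta_j\ge\sigma$, since then $\mathcal K\subset\theta_jB$. There are $O(|\log\theta|)$ steps, and $\sum2^{-j}\theta_j\le4\theta$. By (\ref{width}), $\mathcal K$ is covered by at most $\exp\{C\bar\ell^2/\theta^2\}$ translates of $4\theta B$, where $\bar\ell=\bar\ell(\theta)$.

By Markov's inequality, $X\in2\bar\ell B+(2\bar\ell/\theta)\mathcal K$ with probability at least $1/2$. This set is covered by the same number of translates of $10\bar\ell B$. Anderson's inequality now gives
\[
\varphi(10\bar\ell)\le\log2+C\bar\ell^2/\theta^2\le C\bar\ell^{-\alpha}|\log\bar\ell|^\beta .
\]
Since $\bar\ell(\theta)$ takes all small positive values, (a) follows.\qed

\end{document}
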